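\documentclass{article}
\usepackage{times,amsmath,amsthm,amsfonts}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\greedy}[1]{\mathcal G(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\newcommand{\Vmax}{V_{\mathrm{max}}}

\title{On Short Proofs of the Performance Bounds\\ for Non-Stationary Policies in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $\gamma$-discounted Markov Decision Process, Value and Policy Iteration with errors of size $\epsilon$ may return a stationary policy that loses $\frac{2\gamma}{(1-\gamma)^2}\epsilon$. Scherrer and Lesner showed that cycling through the last $m$ greedy policies lowers this to $\frac{2\gamma}{(1-\gamma)(1-\gamma^m)}\epsilon$. We give simpler proofs of their finite-iteration bounds, with the same hypotheses and constants. For Value Iteration, the bound holds because two functions lie in the same ball. For Policy Iteration, it follows from a one-line chain of inequalities, with no policy improvement lemma. The same method replaces the five-lemma analysis of non-stationary Modified Policy Iteration by a single invariant.
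\end{abstract}

\section{Introduction}

The two basic approximation schemes for a $\gamma$-discounted Markov Decision Process~\cite{puterman,ndp} are Approximate Value Iteration (AVI) and Approximate Policy Iteration (API):
\begin{align}
\mbox{AVI:}\qquad & \pi_{k+1}\in\greedy{v_k}, \qquad v_{k+1}=Tv_k+\epsilon_{k+1}, \label{avi}\\
\mbox{API:}\qquad & v_k=v_{\pi_k}+\epsilon_k, \qquad \pi_{k+1}\in\greedy{v_k}. \label{api}
\end{align}
Here $T$ is the Bellman optimality operator, $\greedy{v}$ is the set of greedy policies for $v$, and $v_\pi$ is the value of $\pi$. The errors are arbitrary subject to $\norm{\epsilon_k}\le\epsilon$, an assumption that we keep for every algorithm below. The classical guarantee compares $v_{\pi_k}$ with the optimal value $v_*$.

\begin{thm}[\cite{singh94,ndp}]\label{thm:classic}
Both AVI and API satisfy
\[
\limsup_{k\to\infty}\norm{v_*-v_{\pi_k}}\le\frac{2\gamma}{(1-\gamma)^2}\epsilon.
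\]
\end{thm}

Scherrer and Lesner~\cite{sl12} proved that one factor $1-\gamma$ can be replaced by $1-\gamma^m$ if one plays the last $m$ policies periodically, newest first. Their result has an AVI form and two API forms. These are Theorems~\ref{thm:avi}, \ref{thm:grow} and~\ref{thm:fixed} below, numbered as in~\cite{sl12}; the case $m=1$ gives Theorem~\ref{thm:classic}. The original proofs propagate the errors through products of transition kernels. For API with a fixed period, they also go through an improvement lemma for an auxiliary rotated policy.

We show that none of this is needed. To bound the value of a periodic policy from below, it is enough to find one \emph{test function} that its Bellman operator does not decrease by much, and with the right choice the check is immediate. For AVI we take $v_*$ (Section~\ref{sec:avi}). For API we take $Tw$, where $w$ is the exact value of the previous policy (Section~\ref{sec:api}). Section~\ref{sec:mpi}, which is not needed for the results of~\cite{sl12}, treats their later generalization~\cite{ls13}, and Section~\ref{sec:discussion} compares our arguments with earlier ones. We start with the textbook facts that we use.

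\section{Background}
\label{sec:background}

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a Markov Decision Process with a possibly infinite state space $\mathcal S$, a finite action space $\mathcal A$, rewards $|r|\le R_{\mathrm{max}}$ and $\gamma\in(0,1)$. Functions on $\mathcal S$ are bounded and measurable, inequalities between them are pointwise, and numbers are identified with constant functions. For a stationary policy $\pi:\mathcal S\to\mathcal A$, let
\[
(T_\pi v)(s)=r(s,\pi(s))+\gamma\int v(s')\,P(ds'|s,\pi(s)),\qquad Tv=\max_\pi T_\pi v .
\]
By definition, $\pi\in\greedy{v}$ when $T_\pi v=Tv$. Each operator $U\in\{T,T_\pi\}$ is monotone and satisfies $U(v+c)=Uv+\gamma c$ for constants $c$, so it is a $\gamma$-contraction in max-norm. The fixed points of $T_\pi$ and $T$ are $v_\pi$ and $v_*$.

Given stationary policies $\pi_1,\pi_2,\dots$, the periodic policy $\pi_{k,m}$ plays $\pi_k,\pi_{k-1},\dots,\pi_{k-m+1}$ in this order, and repeats this block forever. Its value $v_{\pi_{k,m}}$ is the fixed point of
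\[
T_{k,m}=T_{\pi_k}T_{\pi_{k-1}}\cdots T_{\pi_{k-m+1}},
\]
a monotone operator with $T_{k,m}(v+c)=T_{k,m}v+\gamma^mc$. With $\Vmax=R_{\mathrm{max}}/(1-\gamma)$, we have $-\Vmax\le v_{\pi_{k,m}}\le v_*\le\Vmax$. To control the \emph{loss} $\norm{v_*-v_{\pi_{k,m}}}$, we therefore only need a lower bound on $v_{\pi_{k,m}}$. The standard residual estimate provides one.

\begin{lemma}\label{lem:test}
If $T_{k,m}u\ge u-c$ for a function $u$ and a constant $c$, then $v_{\pi_{k,m}}\ge u-\frac{c}{1-\gamma^m}$.
\end{lemma}
\begin{proof}
Let $d=\sup(u-v_{\pi_{k,m}})$. Then $u-c\le T_{k,m}u\le T_{k,m}(v_{\pi_{k,m}}+d)=v_{\pi_{k,m}}+\gamma^md$. Hence $d\le c+\gamma^md$.
\end{proof}

\section{Bounding the loss of the non-stationary policy of AVI}
\label{sec:avi}

Consider a run of AVI (Equation~\eqref{avi}) from any $v_0$, with any choice of greedy policies.

\begin{thm}[\cite{sl12}]\label{thm:avi}
Whenever $1\le m\le k$,
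\[
\norm{v_*-v_{\pi_{k,m}}}\le\frac{2\rho_k}{1-\gamma^m},
\qquad\mbox{where}\quad
\rho_k=\frac{\gamma-\gamma^k}{1-\gamma}\epsilon+\gamma^k\norm{v_*-v_0}.
\]
\end{thm}

The idea is that $T$ and $T_{\pi_{j+1}}$ are contractions that agree at $v_j$. A sequence that applies either of them at step $j$ thus stays close to the run, whichever choices it makes.

\begin{proof}[Proof of Theorem~\ref{thm:avi}]
Let $B_0=\{v_*\}$, and for $j\ge1$ let $B_j$ be the closed ball with center $Tv_{j-1}$ and radius $\rho_j$. \emph{Both $T$ and $T_{\pi_{j+1}}$ map $B_j$ into $B_{j+1}$.} Indeed, if $U$ is either operator and $u\in B_j$, then
\[
\norm{Uu-Tv_j}=\norm{Uu-Uv_j}\le\gamma\norm{u-v_j}\le\rho_{j+1},
\]
because $\rho_1=\gamma\norm{v_*-v_0}$ and $\rho_{j+1}=\gamma(\rho_j+\epsilon)$ for $j\ge1$. Therefore $B_k$ contains both
\[
T^kv_*=v_*\qquad\mbox{and}\qquad T_{\pi_k}\cdots T_{\pi_{k-m+1}}T^{k-m}v_*=T_{k,m}v_* .
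\]
So $T_{k,m}v_*\ge v_*-2\rho_k$, and Lemma~\ref{lem:test} with $u=v_*$ concludes.
\end{proof}

The proof also explains why the numerator does not depend on $m$: it is the diameter of $B_k$, and $m$ only determines when we switch from $T$ to the greedy operators.

\section{Bounding the loss of the non-stationary API algorithms}
\label{sec:api}

The two API algorithms of~\cite{sl12} have the form
\[
v_k=w_k+\epsilon_k,\qquad \pi_{k+1}\in\greedy{v_k},
\]
where $w_k$ is the exact value of the current periodic policy. Both $T_{\pi_{k+1}}w_k$ and $Tw_k$ are within $\gamma\epsilon$ of $T_{\pi_{k+1}}v_k=Tv_k$, so
\begin{equation}\label{eq:greedy}
T_{\pi_{k+1}}w_k\ge Tw_k-2\gamma\epsilon .
\end{equation}
For each algorithm we will show that $w_{k+1}$ is almost as large as $Tw_k$. This suffices: since $w_{k+1}\le v_*$ and $Tw_k\ge v_*-\gamma\norm{v_*-w_k}$,
\begin{equation}\label{eq:step}
w_{k+1}\ge Tw_k-\delta_k\quad\Longrightarrow\quad\norm{v_*-w_{k+1}}\le\gamma\norm{v_*-w_k}+\delta_k .
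\end{equation}

\paragraph{The case of a growing period}

Here $\pi_1$ is arbitrary and $w_k=v_{\pi_{k,k}}$ for $k\ge1$.

\begin{thm}[\cite{sl12}]\label{thm:grow}
For every $k\ge1$,
\[
\norm{v_*-v_{\pi_{k,k}}}\le\frac{2(\gamma-\gamma^k)}{1-\gamma}\epsilon+\gamma^{k-1}\norm{v_*-v_{\pi_{1,1}}}+2(k-1)\gamma^k\Vmax .
\]
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:grow}]
Applying $T_{k+1,k+1}=T_{\pi_{k+1}}T_{k,k}$ to the inequality $w_{k+1}\ge w_k-2\Vmax$ gives $w_{k+1}\ge T_{\pi_{k+1}}w_k-2\gamma^{k+1}\Vmax$. By~\eqref{eq:greedy}, we may use~\eqref{eq:step} with $\delta_k=2\gamma\epsilon+2\gamma^{k+1}\Vmax$. Unrolling this recursion from $k=1$ gives the bound.
\end{proof}

\paragraph{The case of a fixed period}

Here $m\ge1$ is fixed, $\pi_1,\dots,\pi_m$ are arbitrary, and $w_k=v_{\pi_{k,m}}$ for $k\ge m$.

\begin{thm}[\cite{sl12}]\label{thm:fixed}
For every $k\ge m$,
\[
\norm{v_*-v_{\pi_{k,m}}}\le\gamma^{k-m}\norm{v_*-v_{\pi_{m,m}}}+\frac{2(\gamma-\gamma^{k+1-m})}{(1-\gamma)(1-\gamma^m)}\epsilon .
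\]
\end{thm}

The new difficulty is that each iteration discards the oldest policy $\pi_{k-m+1}$. The test function $Tw_k$ makes up for this, because $T$ dominates the discarded operator.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We use in turn $T\ge T_{\pi_{k-m+1}}$, the definition of $T_{k,m}$, the equation $T_{k,m}w_k=w_k$, and~\eqref{eq:greedy}:
\[
T_{k+1,m}(Tw_k)\;\ge\;T_{k+1,m}T_{\pi_{k-m+1}}w_k\;=\;T_{\pi_{k+1}}T_{k,m}w_k\;=\;T_{\pi_{k+1}}w_k\;\ge\;Tw_k-2\gamma\epsilon .
\]
Lemma~\ref{lem:test} with $u=Tw_k$ gives $w_{k+1}\ge Tw_k-\frac{2\gamma\epsilon}{1-\gamma^m}$. Unrolling~\eqref{eq:step} from $k=m$ gives the bound.
\end{proof}

\section{Extending the argument to Modified Policy Iteration}
\label{sec:mpi}

Lesner and Scherrer~\cite{ls13} interpolate between AVI and fixed-period API. Given $v_0$, a period $m\ge1$ and $n\in\{0,1,\dots,\infty\}$, their algorithm is
\[
\pi_k\in\greedy{v_{k-1}},\qquad v_k=(T_{k,m})^n\,Tv_{k-1}+\epsilon_k\qquad(k\ge1),
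\]
where $n=\infty$ is understood as a limit. We set $\pi_j=\pi_1$ for $j\le0$.\footnote{The statement in~\cite{ls13} leaves these initial policies free, but the proof of Lemma~5 there makes this same choice. Some restriction is necessary, since the bound vanishes when $k=1$ and $v_0=v_*$.}

\begin{thm}[\cite{ls13}]\label{thm:mpi}
For every $k\ge1$,
\[
\norm{v_*-v_{\pi_{k,m}}}\le\frac{2(\gamma-\gamma^k)}{(1-\gamma)(1-\gamma^m)}\epsilon+\frac{2\gamma^k}{1-\gamma}\norm{v_*-v_0}.
\]
\end{thm}

This time the test function is the iterate itself, up to a constant. Say that $v$ \emph{certifies $\ell$ at step $k$} if some $u$ differing from $v$ by a constant satisfies
\begin{equation}\label{eq:cert}
v_*-\ell\;\le\;u\;\le\;T_{k,m}u .
\end{equation}
By Lemma~\ref{lem:test} with $c=0$, the loss of $\pi_{k,m}$ is then at most $\ell$.

\begin{lemma}\label{lem:cert}
Suppose that $v$ certifies $\ell$ at step $k\ge0$. Then:
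\begin{enumerate}
\item[(i)] $(T_{k,m})^nv$ certifies $\ell$ at step $k$;
\item[(ii)] if $\norm{e}\le\epsilon$, then $v+e$ certifies $\ell+\frac{2\epsilon}{1-\gamma^m}$ at step $k$;
\item[(iii)] if $\pi_{k+1}\in\greedy{v}$, then $Tv$ certifies $\gamma\ell$ at step $k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $u$ be as in~\eqref{eq:cert}. In each case we exhibit a new witness $u'$.

(i) Take $u'=(T_{k,m})^nu$. Monotonicity gives $u\le u'\le T_{k,m}u'$.

(ii) Take $u'=u+e+\epsilon-c$ with $c=\frac{2\epsilon}{1-\gamma^m}$. Since $2\epsilon-c=-\gamma^mc$,
\[
u-c\;\le\;u'\;\le\;u-\gamma^mc\;\le\;T_{k,m}(u-c)\;\le\;T_{k,m}u'.
\]

(iii) Take $u'=Tu$. Adding a constant does not change greedy policies, so $\pi_{k+1}\in\greedy{u}$ and
\[
v_*-\gamma\ell\;\le\;Tu\;=\;T_{\pi_{k+1}}u\;\le\;T_{\pi_{k+1}}T_{k,m}u\;=\;T_{k+1,m}T_{\pi_{k-m+1}}u\;\le\;T_{k+1,m}(Tu). \qedhere
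\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mpi}]
Let $d=\norm{v_*-v_0}$, $c=\frac{2d}{1-\gamma}$ and $u=v_0+d-c$. Then
\[
v_*-c\;\le\;u\;\le\;v_*-\gamma c\;=\;T(v_*-c)\;\le\;Tu\;=\;T_{\pi_1}u .
\]
Thus $u\le(T_{\pi_1})^mu=T_{0,m}u$, and $v_0$ certifies $c$ at step $0$. By (iii), $Tv_0$ certifies $\ell_1=\gamma c$ at step $1$. If $Tv_{k-1}$ certifies $\ell_k$ at step $k$, then by (i), (ii) and (iii), $Tv_k$ certifies $\ell_{k+1}=\gamma\big(\ell_k+\frac{2\epsilon}{1-\gamma^m}\big)$ at step $k+1$. The solution $\ell_k$ of this recursion is the stated bound.
\end{proof}

\section{Discussion, conclusion and future work}
\label{sec:discussion}

We have derived the three performance bounds of~\cite{sl12}, and their generalization in~\cite{ls13}, from elementary properties of Bellman operators. No proof above manipulates a transition kernel, inverts an operator or refers to an optimal policy. The bounds themselves belong to the cited works, and our contribution is limited to the proofs.

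Theorem~\ref{thm:avi} first appeared in a note of Scherrer~\cite{s12}, who credits Kakade~\cite{kakade} for the use of non-stationary policies. The proof in~\cite{s12,sl12} expands $Tv_{k-1}$ in the errors by one induction and bounds $\norm{v_*-v_j}$ by another. It then uses the second estimate at two indices and recombines three geometric sums. The closest argument to ours that we know is Bertsekas's treatment of periodic policies in contractive models~\cite[Chapter~2]{adp}, which already does without kernels. As we recall it, it estimates the orbit of $T$ and the orbit of the greedy operators separately, and joins them by triangle inequalities passing through $T_{k,m}v_*$. For $m=1$, testing a greedy policy at $v_*$ is classical~\cite{singh94}. What we add is that one family of balls traps every mixture of the two kinds of operators, so that a single estimate covers both orbits and all periods.

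The proof of Theorem~\ref{thm:fixed} in~\cite{sl12}, whose technique is reused in~\cite{s14}, has two stages. It first shows, by inverting an operator, that the new policy nearly improves on a rotation of the old one. It then inserts this fact into a separate decomposition of the loss. Our single chain replaces both stages, and its conclusion is an approximate periodic form of the classical inequality $v_{\pi_{k+1}}\ge Tv_{\pi_k}$ for exact Policy Iteration~\cite{puterman}. The regrouping $T_{k+1,m}T_{\pi_{k-m+1}}=T_{\pi_{k+1}}T_{k,m}$ comes from~\cite{sl12}. It is combined with $T\ge T_{\pi_{k-m+1}}$ in~\cite[Lemma~1]{ls13}, at the noisy iterate $v_k$, as the start of a recursion on residuals. We use it at the fixed point $w_k$, where no such recursion arises. Our proof of Theorem~\ref{thm:grow} is only a condensed form of the original one, included for completeness.

The proof of Theorem~\ref{thm:mpi} in~\cite{ls13} follows a residual, a distance and a shift through five lemmas and nested sums. Our invariant~\eqref{eq:cert} borrows two old ideas from exact Modified Policy Iteration: iterates increase when started from $u\le Tu$, and this condition can be enforced by subtracting a constant~\cite{ps78,puterman,ndp}. We restore the condition in this way after each error.

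The longer computations do give something that we have not sought: componentwise estimates, which lead to guarantees when errors are controlled only under a sampling distribution~\cite{ls13,s14}. See~\cite{xx26} for a recent study of non-stationary outputs in that setting. We have not revisited tightness either, for which we refer to~\cite{sl12,ls13}. It would be interesting to know whether test functions can also shorten the distribution-weighted analyses.

\end{document}
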